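\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bs}[1]{\beta^{(#1)*}}
\newcommand{\hb}[1]{\widehat\beta^{(#1)}}
\newcommand{\ze}[1]{\zeta^{(#1)}}
\newcommand{\smin}{\sigma_{\min,\mathrm{in}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
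\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\title{Higher-Order Spectral Method for Representation Multi-Task Learning with a Vanishing Proportion of Inlier Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representation multi-task learning pools $T$ regression tasks in dimension $p$, with $n$ samples each, whose coefficients lie near an $r$-dimensional subspace. Huang, Feng and Ying gave a spectral method that tolerates any proportion of contaminated tasks. Its error grows with the rank of the outliers and equals the single-task error when that rank is full. We give a polynomial-time method whose gain does not depend on the outliers and persists when the inlier proportion $\alpha$ tends to zero. For every fixed integer $m$, once there are $p^m\log^2(ep)$ inliers, its squared error is $O(\alpha^{-1/m}(r+\log T)/n)$ plus a heterogeneity term. This holds for $99\%$ of the inliers, on average over the inliers if $m\ge3$, and for every inlier if the rank and the condition number are bounded. The first two statements need no diversity, boundedness or distributional assumption on the coefficients. Our general bound covers any number of tasks, and every task retains the guarantee of the earlier method. A low-degree lower bound indicates that the exponent $1/m$ cannot be improved in polynomial time with substantially fewer than $p^{m+1}$ tasks.
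\end{abstract}

\section{Introduction}

Multi-task learning (MTL) fits related prediction problems together, so that each benefits from the data of the others \citep{caruana,baxter}. In representation MTL the coefficient vectors lie near a common subspace of dimension $r\ll p$. With enough tasks this subspace can be learned, and the squared error of a task with $n$ samples falls from $p/n$ to about $r/n$ \citep{du,tripuraneni,tgf}.

A large repository of tasks rarely shares a single representation. Some tasks are corrupted and many are simply unrelated, so those that do share a representation may be a small minority. We write $\varepsilon$ for the proportion of outlier tasks and $\alpha=1-\varepsilon$ for the proportion of inliers. We ask how much the inliers can gain, in polynomial time, as $\alpha\to0$.

The spectral method of \citet{tgf} needs $\varepsilon\lesssim1/r$. The robust and adaptive spectral method (RAS) of \citet{hfy} allows every $\varepsilon<1$, because it keeps the leading directions of the outliers along with those of the inliers. The squared error in their main theorem therefore contains the term
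\[
\frac{k^\star}{n},\qquad k^\star=\min\{r+r_{\rm out},\,r+T\varepsilon,\,p,\,T\},
\]
where $r_{\rm out}$ is the approximate rank of the outliers. The term reflects the behavior of the method. If $p$ outlier tasks have large orthogonal coefficients, RAS keeps all $p$ directions and returns the single-task estimates, however many inliers there are.

In this paper, we propose a higher-order recursive spectral method (HRS) for the same model. For any fixed integer $m\ge1$ it runs in polynomial time, without knowledge of $r$, $\varepsilon$ or the heterogeneity level. Simultaneously for all $j$, all but $j$ inlier tasks have squared error of order at most
\[
\frac{r+\log T}{n}\Big(\frac Tj\Big)^{1/m}\bigg[1+p\Big(\frac{\log^2(ep)}{j}\Big)^{1/m}\bigg]
\]
plus their own heterogeneity term, whatever the outliers are. With $p^m\log^2(ep)$ inliers, contamination thus costs a factor $\alpha^{-1/m}$. In particular, if $\alpha=p^{-a}$ for any fixed $a$, polynomially many inliers bring the cost below any prescribed positive power of $p$. Every task also retains the RAS bound. For bounded $r$ we remove the exceptional tasks and obtain a transfer learning guarantee. Finally, we prove a low-degree lower bound that matches the factor $\alpha^{-1/m}$.

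\subsection{Related Literature}

Rates for an uncontaminated shared representation were obtained by \citet{du}, \citet{tripuraneni}, \citet{tgf} and \citet{cck}. Outlier tasks are treated by \citet{duan}, \citet{tgf} and \citet{kim}, with gains when $\varepsilon$ is small. \citet{tla} use filtering to obtain nearly minimax rates for a contaminated minority when the clean tasks lie around a common center. Among these works and \citet{hfy}, only the last addresses a majority of outliers.

If all inliers have the same coefficient, our problem is essentially list-decodable mean estimation \citep{csv}. In that case, errors of the form $\alpha^{-O(1/m)}$ from moments of order $2m$ are known \citep{dks,kss}, including for all sub-Gaussian distributions \citep{dhpt}. We claim no novelty for that case. Our contribution concerns inliers with different, arbitrary and unbounded coefficients near an unknown subspace. No two of them need be close, so there is no cluster to find.

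In robust subspace recovery, \citet{hm} find the subspace when $\alpha>r/p$ and the data are in general position, and they give a hardness result below this threshold. \citet{bcpv} reach $\alpha\gtrsim(r/p)^m$ for randomly perturbed outliers. List-decodable subspace recovery allows arbitrary outliers, but assumes i.i.d.\ inliers from a certifiably anti-concentrated or hypercontractive law \citep{ry,bk}. For instance, \citet{bk} obtain Frobenius error $O(1/\alpha)$ in fixed polynomial time, and smaller errors in a time whose exponent grows with $1/\alpha$. We avoid these assumptions by not recovering the subspace. It is enough that each task be close to some member of a polynomially long list of small subspaces.

Several of our tools are borrowed. The leverage capping procedure is that of \citet{cohen}, a relative of the transform of \citet{forster}. The recursion on overlapping subsets follows the multifilter of \citet{dks}, and our use of squared inner products resembles the reweighting of \citet{bks}. The class of forms in Definition~\ref{def:F} is a pseudo-moment relaxation as in \citet{kss}; Talagrand's comparison theorem was brought to such relaxations by \citet{dhpt}. Our uniform noise bound combines sample compression \citep{lw} with the matrix entropy potential \citep{trw}. The final step is penalized model selection \citep{bm}.

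\subsection{Notations and Organization}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator norm, $P_U$ for the orthogonal projector onto $U$, and $\dist(v,U)=\|v-P_Uv\|$. Also $[T]=\{1,\dots,T\}$ and $a\wedge b=\min\{a,b\}$. A random vector $g$ is $1$-sub-Gaussian if $\E e^{u^\top g}\le e^{\|u\|^2/2}$ for all $u$. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on the fixed inputs $m,r_0,C_0$ of the algorithm and on the constants in Assumption~\ref{a:design}.

Section~\ref{sec:setup} gives the model and the algorithm, and Section~\ref{sec:theory} gives the error bounds. Section~\ref{sec:tl} treats transfer learning, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:disc} the remaining questions. The appendices contain the proofs.

\section{Problem Setup and Algorithm}\label{sec:setup}

\subsection{Problem Setup}

We use the model of \citet{hfy}. There are $T\ge2$ tasks with $n$ observations each, and an unknown nonempty inlier set $S\subseteq[T]$ with $|S|=\alpha T=(1-\varepsilon)T$. For $t\in S$ the observations are i.i.d.\ and satisfy
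\[
y_i^{(t)}=(x_i^{(t)})^\top\bs t+\epsilon_i^{(t)},\qquad \bs t=A^{(t)*}\theta^{(t)*},
\]
where $A^{(t)*}\in\R^{p\times r}$ has orthonormal columns. For some $\bar A$ of the same form,
\[
\max_{t\in S}\|A^{(t)*}(A^{(t)*})^\top-\bar A\bar A^\top\|_\op\le h .
\]
The inlier tasks are independent of one another and of the outlier data, whose joint law is arbitrary. Let $V$ be the column space of $\bar A$, and let $B_S^*=[\bs t]_{t\in S}$. Put $\ze t=\|\bs t\|$, $\bar\zeta^2=|S|^{-1}\sum_{t\in S}(\ze t)^2$ and $\zeta_{\max}=\max_{t\in S}\ze t$. Then $\dist(\bs t,V)\le h\ze t$.

\begin{assumption}\label{a:design}
For $t\in S$, the covariates and the noise are independent, centered and sub-Gaussian with bounded parameters. The covariance of the covariates has eigenvalues in $[c_{\min},c_{\max}]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a:n}
$n\ge C(p+\log T)$ for a sufficiently large constant $C$.
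\end{assumption}

\begin{assumption}\label{a:div}
$\sigma_r(\bar A^\top B_S^*)\ge\sqrt{|S|}\,\smin>0$.
\end{assumption}

\begin{remark}
Assumption~\ref{a:div} is the diversity condition of \citet{hfy}, in the form in which their proof uses it. We need it only for statements about every task. We do not use their lower bound on $\min_{t\in S}\ze t$.
\end{remark}

\subsection{Our Algorithm: Higher-Order Recursive Spectral Method}

The algorithm optimizes over a convex relaxation of the functions $y\mapsto\|P_Wy\|^{2\ell}$ with $\dim W\le q$. For a $p^\ell\times p^\ell$ matrix $Q$, let $\Sym(Q)$ be its average over all permutations of the $2\ell$ tensor indices.

\begin{definition}\label{def:F}
$\cF_\ell(q)$ is the set of forms $F(y)=(y^{\otimes\ell})^\top Q\,y^{\otimes\ell}$ on $\R^p$ with
\[
0\preceq Q\preceq I,\qquad \Sym(Q)\succeq0,\qquad \tr\Sym(Q)\le q^\ell .
\]
\end{definition}

Throughout the paper we set
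\[
\eta=10^{-3},\qquad E_0=100p,\qquad \cK=\{2^{-i}E_0:\ i\in\mathbb Z,\ 0\le i\le\log_2T\}.
\]

\begin{algorithm}[!ht]
\caption{Higher-Order Recursive Spectral Method (HRS)}\label{alg:main}
\KwIn{Data of the $T$ tasks, integers $m,r_0\ge1$, noise scale $\omega=C_0/\sqrt n$}
\KwOut{Estimators $\{\hb t\}_{t=1}^T$ and a list $\cL$ of subspaces}
\underline{Step 1:} (Single-task regression) Split each task into two halves, with least squares estimates $\hb t_1$ and $\hb t_2$. Put $\widehat B=[\hb t_1]_{t\in[T]}$ and $z_t=\hb t_1/\omega$.\\
\underline{Step 2:} (Candidate subspaces) Initialize $\cL_0$ with $\R^p$ and the spans of the first $i$ left singular vectors of $\widehat B$, for $0\le i\le p\wedge T$. For each $q\in[T]$ and $K\in\cK$, run $\textsc{Search}([T],m)$. Let $\cL$ consist of all sums of at most $r_0$ members of $\cL_0$.\\
\underline{Step 3:} (Selection) For each $t$, let $\widehat U_t$ minimize $\dist(\hb t_2,U)^2+8\omega^2\dim U$ over $U\in\cL$. Set $\hb t=P_{\widehat U_t}\hb t_2$.
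\end{algorithm}

\begin{algorithm}[!ht]
\caption{$\textsc{Search}(G,\ell)$, with parameters $q$ and $K$}\label{alg:search}
If $\ell=0$, return. Otherwise set local variables $b_t=z_t$ for $t\in G$.\\
\For{$E=E_0,E_0/4,E_0/16,\dots$, as long as $E\ge E_0/T$,}{
\underline{(a) Balancing.} Put $d=\eta^2E/(2K)$, $\kappa=d/(2|G|)$ and $\lambda=2E/\kappa$. Start from weights $w_t=1$ and maintain $\Gamma=\lambda I+\sum_{t\in G}w_tb_tb_t^\top$. While some $t$ has $w_tb_t^\top\Gamma^{-1}b_t>\kappa$, halve $w_t$. Add to $\cL_0$ the span $U$ of the eigenvectors of $\Gamma$ with eigenvalue above $2\lambda$.\\
\underline{(b) Branching.} Let $H=\{t\in G:w_t<1\}$ and $u_t=\Gamma^{-1/2}b_t/\|\Gamma^{-1/2}b_t\|$ for $t\in H$. For all $s,s'\in H$, run $\textsc{Search}(\{t\in H:|u_s^\top u_t|\ge|u_s^\top u_{s'}|\},\,\ell-1)$.\\
\underline{(c) Refinement.} For $t\in G$ let
\[
\psi_t(F)=\min_{\xi\in\R^p}\Big\{\|\xi\|^2+\frac{\eta^2E}{(Kq)^\ell}F(z_t-P_Uz_t-\xi)\Big\}.
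\]
Find $\widehat F$ that maximizes $\sum_{t\in G}(\psi_t(F)\wedge10E)$ over $\cF_\ell(q)$, to within $ET^{-m}$. Set $b_t=P_Uz_t+\xi_t$, where $\xi_t$ is the minimizer in $\psi_t(\widehat F)$.
}
\end{algorithm}

The method is given in Algorithms~\ref{alg:main} and~\ref{alg:search}. The constant $C_0$ must be large enough in terms of Assumption~\ref{a:design}, like the constants in the threshold and penalty of RAS. One may take $r_0=1$, except in the statements that assume $r\le r_0$.

The search keeps running estimates $b_t$ with squared error at most $E$ on most inliers. After step (a), the tasks of full weight are within $O(\sqrt E)$ of the small subspace $U$. The other tasks give unit vectors that are spread out overall, but the inliers among them remain near an $r$-dimensional subspace and so have unusually large inner products. If many inliers were downweighted, step (b) therefore finds a subset in which inliers are denser by a factor of about $\alpha^{-1/m}$. This can happen at most $m$ times. If few were downweighted, step (c) estimates the part of each coefficient that $U$ missed, and $E$ is divided by four. Denser subsets need fewer moments. This is why $\ell$ drops by one in each branch, and why about $p^m$ inliers suffice even though branching discards many of them.

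\section{Theoretical Guarantees}\label{sec:theory}

We begin with the quantity that takes the place of $k^\star$.

\begin{definition}[Effective dimension]
For real $j\in(0,T]$, let
\[
\Delta_m(j)=(r+\log T)\Big(\frac Tj\Big)^{1/m}\bigg[1+p\Big(\frac{\log^2(ep)}{j}\Big)^{1/m}\bigg].
\]
Under Assumption~\ref{a:div}, let $j_0=|S|\smin^2/(2\zeta_{\max}^2)$ and $\bar\Delta=\Delta_m(j_0)+nh^2\zeta_{\max}^2$.
\end{definition}

The list is short and can be computed efficiently.

\begin{lemma}\label{lem:time}
We have $|\cL|\le T^{O(mr_0)}$. For fixed $m$ and $r_0$, the number of arithmetic operations and eigendecompositions used by HRS is polynomial in $n$, $p$, $T$ and $\log(2+\max_t\|z_t\|)$.
\end{lemma}

Next we show that the list contains good representations.

\begin{proposition}\label{prop:cover}
Under Assumptions~\ref{a:design} and~\ref{a:n}, the following hold with probability at least $1-\frac12e^{-(r+\log T)}$.
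\begin{enumerate}[(i)]
\item For every $j\in(0,T]$, all but at most $j$ tasks $t\in S$ have a subspace $U_t\in\cL_0$ with
\[
\frac{\dim U_t}{n}+\dist(\bs t,U_t)^2\lesssim\frac{\Delta_m(j)}n+(h\ze t)^2 .
\]
\item If Assumption~\ref{a:div} holds and $r\le r_0$, then every $v\in V$ has a subspace $U\in\cL$ with
\[
\dim U\lesssim\bar\Delta,\qquad \dist(v,U)\lesssim\frac{\|v\|}{\smin}\sqrt{\frac{\bar\Delta}n}.
\]
\end{enumerate}
\end{proposition}

To compare with RAS, put
\[
\tau=\sqrt{\frac{p+|S|}{nT}}+\frac{\|(I-P_V)B_S^*\|_\op}{\sqrt T}.
\]
Let $r_{\rm out}$ be the least rank of a matrix within operator distance $C\sqrt T\tau$ of $\widehat B_{S^c}$, for any fixed $C$, and let $k^\star=\min\{r+r_{\rm out},r+T\varepsilon,p,T\}$. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:design} and~\ref{a:n}, for every $\varepsilon<1$ and every law of the outlier data, the following hold with probability at least $1-e^{-(r+\log T)}$.
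\begin{enumerate}[(i)]
\item For every $j\in(0,T]$, all but at most $j$ tasks $t\in S$ satisfy
\[
\|\hb t-\bs t\|\lesssim\sqrt{\frac{\Delta_m(j)}{n}}+h\ze t .
\]
\item If Assumption~\ref{a:div} holds and $r\le r_0$, then every $t\in S$ satisfies
\[
\|\hb t-\bs t\|\lesssim\Big(1+\frac{\ze t}{\smin}\Big)\sqrt{\frac{\bar\Delta}{n}} .
\]
\item If Assumption~\ref{a:div} holds, then every $t\in S$ satisfies
\[
\|\hb t-\bs t\|\lesssim\bigg\{\sqrt{\frac{k^\star+\log T}{n}}+h\ze t+\frac{\ze t\,\tau}{\smin\sqrt{1-\varepsilon}}\bigg\}\wedge\sqrt{\frac{p+\log T}n}.
\]
\end{enumerate}
Moreover, with probability at least $1-e^{-(p+\log T)}$, every task in $[T]$ that follows a linear model as in Assumption~\ref{a:design} has error $\lesssim\sqrt{(p+\log T)/n}$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that $|S|\ge p^m\log^2(ep)$. On the event of Theorem~\ref{thm:main}(i)--(iii):
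\begin{enumerate}[(i)]
\item At least $99\%$ of the tasks $t\in S$ satisfy
\[
\|\hb t-\bs t\|^2\lesssim\alpha^{-1/m}\,\frac{r+\log T}{n}+(h\ze t)^2 .
\]
\item If $m\ge3$, then
\[
\frac1{|S|}\sum_{t\in S}\|\hb t-\bs t\|^2\lesssim\alpha^{-1/m}\,\frac{r+\log T}{n}+h^2\bar\zeta^2 .
\]
\item If $r\le r_0$ and Assumption~\ref{a:div} holds with $\zeta_{\max}\lesssim\smin$, then
\[
\max_{t\in S}\|\hb t-\bs t\|^2\lesssim\alpha^{-1/m}\,\frac{\log T}{n}+h^2\zeta_{\max}^2 .
\]
\end{enumerate}
\end{corollary}

Part (iii) of Theorem~\ref{thm:main} and its last sentence reproduce the main theorem of \citet{hfy}. They state it after bounding $\|(I-P_V)B_S^*\|_\op$ in terms of $h\bar\zeta$, and they read $r_{\rm out}$ from full-sample rather than half-sample estimates.

Parts (i) and (ii) are the improvement. Neither involves the outliers except through their number. Part (i) also has no factor $\ze t/\smin$, either on the noise or on the heterogeneity. For example, let $h=0$ and $\alpha=p^{-2}$, and let the outliers have large coefficients of full rank. Then RAS has squared error of order $p/n$ for any number of inliers. With $|S|\asymp p^m\log^2(ep)$ and $m\ge3$, HRS has average squared error $O(p^{2/m}(r+\log p)/n)$.

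\begin{remark}\label{rem:sparse}
There is an obstacle to removing the exceptional tasks for unbounded $r$. Suppose we are given vectors $a_1,\dots,a_N$ and one task whose coefficient is a combination of $r-1$ of them. Simulate $N$ tasks with coefficients $\Lambda a_i$, and $N$ more with coefficient $\Lambda a_1$. Take $V$ to be the span of $a_1$ and those $r-1$ vectors. Then $\varepsilon\le1/2$ and $h=0$, and the given task has $\ze t/\smin\to0$ as $\Lambda\to\infty$. Replacing $k^\star$ in part (iii) by a quantity much smaller than $p$ would therefore beat least squares for sparse regression in an arbitrary dictionary. We know of no polynomial-time method that does so. See \citet{zwj} for a related hardness result for estimators with sparse output.
\end{remark}

\section{Applications in Transfer Learning}\label{sec:tl}

The list $\cL$ can be reused for a new task. Consider an independent target task that satisfies Assumption~\ref{a:design} and has $n_0\ge C(p+\log T)$ observations. Suppose that its coefficient obeys $\dist(\bs0,V)\le h_0\ze0$, where $\ze0=\|\bs0\|$. Let $\hb0$ be the result of applying Step~3 of Algorithm~\ref{alg:main} to the target's least squares estimate, with $C_0/\sqrt{n_0}$ in place of $\omega$.

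\begin{proposition}\label{prop:tl}
Let Assumptions~\ref{a:design}--\ref{a:div} hold and let $r\le r_0$. With probability at least $1-e^{-(r+\log T)}$,
\[
\|\hb0-\bs0\|\lesssim\bigg\{\sqrt{\frac{\bar\Delta}{n_0}}+h_0\ze0+\frac{\ze0}{\smin}\sqrt{\frac{\bar\Delta}{n}}\bigg\}\wedge\sqrt{\frac{p+\log T}{n_0}} .
\]
\end{proposition}

In the setting of Corollary~\ref{cor}(iii) with $h=0$, we have $\bar\Delta\lesssim\alpha^{-1/m}\log T$. The corresponding bound of \citet{hfy} contains $\sqrt{k^\star/n_0}$.

\section{Computational Lower Bound}\label{sec:lower}

We now examine the exponent $1/m$. The hard instance uses the moment-matching construction of \citet{dks}, in symmetric form. We analyze it with the standard low-degree likelihood ratio \citep{kwb}.

\begin{proposition}\label{prop:lower}
For each $m\ge1$ there are $c,\alpha_0>0$ with the following property. For $\alpha\le\alpha_0$ there is a testing problem $\PP_0$ versus $\PP_1$, on $2T$ vectors in $\R^p$, such that:
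\begin{enumerate}[(i)]
\item Every polynomial $f$ of degree at most $L\le\alpha^{2/m}p/4$ satisfies
\[
(\E_1f-\E_0f)^2\le\Big[\exp\big\{100\,T\alpha^{-2/m}(L/p)^{m+1}\big\}-1\Big]\operatorname{Var}_0f .
\]
\item Let $n\ge p$, and consider MTL instances with $r=1$, $h=0$, standard Gaussian covariates, $N(0,9)$ noise and at least $\alpha T$ inliers. Suppose that on each such instance an algorithm attains, with probability at least $0.9$, squared error at most $c\alpha^{-1/m}/n$ on at least one inlier. Then one call to it and polynomial additional time give a test whose two error probabilities sum to at most $0.1+Te^{-n/2}+3Te^{-\alpha T/12}$.
\end{enumerate}
\end{proposition}

Suppose that $\alpha T\ge p^m\log^2(ep)$ and $T\alpha^{-2/m}\le p^{m+1-\delta}$ for some fixed $\delta>0$. An example is $\alpha=p^{-1/8}$ and $\alpha T=p^{m+1/2}$. On these instances HRS has squared error $O(\alpha^{-1/m}\log T/n)$ on $99\%$ of the inliers. Improving this by a large multiple of $\log T$ would solve a testing problem in which polynomials of degree $p^{\delta/(2m+2)}$ have vanishing advantage. This is evidence of hardness, not a proof: the low-degree heuristic has counterexamples on other problems \citep{jv,mao}.

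\section{Discussion}\label{sec:disc}

We have shown that a vanishing minority of tasks can exploit a shared representation in polynomial time, whatever the remaining tasks are. The cost of contamination is an arbitrarily small power of $1/\alpha$, and the power is set by the number of inliers.

Several questions remain. The lower bound concerns $r=1$, so it does not show that $\alpha^{-1/m}$ must multiply $r+\log T$. We do not claim that the second term of $\Delta_m(j)$ is sharp. The new bound for every task needs bounded rank, for the reason given in Remark~\ref{rem:sparse}. Finally, the exponent of the running time grows with $m$ and the constants are large, so HRS is not a practical replacement for RAS in its present form.

\appendix
\numberwithin{equation}{section}

\section{Proof of Results in Sections \ref{sec:theory}--\ref{sec:lower}}

Write $\pi_0=e^{-(r+\log T)}$. By Assumptions~\ref{a:design} and~\ref{a:n} and sub-Gaussian covariance concentration \citep[Section~4.6]{vershynin}, both half-sample Gram matrices of every inlier have least eigenvalue at least $cn$, with probability at least $1-\frac14e^{-(p+\log T)}\ge1-\pi_0/4$. In the proofs of the upper bounds, and in Appendix~\ref{app:lemmas}, we condition on such designs. For $t\in S$ put
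\[
\mu_t=\bs t/\omega,\qquad g_t=z_t-\mu_t,\qquad \bar\mu_t=P_V\mu_t,\qquad \delta_t=\mu_t-\bar\mu_t .
\]
A least squares error has the form $(X^\top X)^{-1}X^\top\epsilon$. So, for $C_0$ large, the $g_t$ are independent and $1$-sub-Gaussian, and the same holds for the scaled errors of the second halves. Define
\[
\cost_t(U)=\dist(\mu_t,U)^2+\dim U .
\]

\subsection{Proof of Lemma \ref{lem:time}}

A call of \textsc{Search} has at most $1+\log_4T$ rounds. Each round adds one subspace and makes at most $T^2$ calls, and the recursion has depth $m$. Hence the number of calls and $|\cL_0|$ are $T^{O(m)}$, and $|\cL|\le T^{O(mr_0)}$.

In step (c), $\|\xi_t\|^2\le\psi_t(\widehat F)\le\|z_t\|^2$, so $\|b_t\|\le2\|z_t\|$ throughout. In step (a), $w_t$ is halved only if $w_t\|b_t\|^2>\lambda\kappa=2E$. Each weight is thus halved $O(\log T+\log(2+\|z_t\|))$ times.

The function $\psi_t$ is an infimum of affine functions of $Q$, so the objective of step (c) is concave in $Q$. Evaluating it requires minimizing strongly convex polynomials, by Lemma~\ref{lem:forms}. The constraints on $Q$ are semidefinite constraints of size $p^{O(m)}$.

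We may restrict $Q$ to act on symmetric tensors. Let $\Pi$ be the projector onto them, and let $\gamma\sim N(0,I)$. Then
\[
\Sym(\Pi)=\frac{\E[\gamma^{\otimes\ell}(\gamma^{\otimes\ell})^\top]}{(2\ell-1)!!}\succeq\frac{\ell!}{(2\ell-1)!!}\,\Pi,\qquad \tr\Sym(\Pi)\le p^\ell .
\]
So the feasible set is bounded and contains a ball of radius $(2p)^{-O(m)}$ around $\Pi/(2p^\ell)$. The ellipsoid method \citep{gls} reaches the required accuracy in polynomial time. The proof of Lemma~\ref{lem:refine} shows that it is enough to compute $\xi_t$ to within $\sqrt E/4$. \qed

\subsection{Proof of Proposition \ref{prop:cover}}

If $\log T>p$, the subspace $\R^p$ satisfies both claims. So assume $\log T\le p$, and work on the event of Lemma~\ref{lem:noise}, with its constants $K_0\ge1$ and $A_0$. The rest of the proof is deterministic. Put
\[
q=\lceil r+\log T\rceil,\qquad A=8A_0\log_4E_0\asymp\log^2(ep).
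\]

\begin{lemma}\label{lem:rec}
Let $K\in\cK$ with $K\ge K_0$, let $\rho\ge1$, and suppose $D:=Kq\rho\le\eta^7E_0$. Consider a call $\textsc{Search}(G,\ell)$ with parameters $q,K$ and $0\le\ell\le m$. Suppose $I\subseteq G\cap S$ satisfies
\begin{equation}\label{eq:inv}
|I|>\rho^{-\ell}|G|,\qquad |I|\ge A(E_0/K)^\ell,\qquad \max_{t\in I}\|\delta_t\|^2\le D .
\end{equation}
Then this call or one of its descendants adds to $\cL_0$ a subspace $U$ with $\cost_t(U)\le17\eta^{-7}D$ for some $t\in I$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. For $\ell=0$ the first condition in \eqref{eq:inv} cannot hold, so there is nothing to prove.

Let $\ell\ge1$ and $E_i=4^{-i}E_0$, and let $i^*$ be the first index with $E_i<\eta^{-7}D$. Then
\[
E_{i^*}\ge\eta^{-7}D/4\ge K\ge\max\{1,E_0/T\}.
\]
So round $i^*$ is executed, $i^*\le\log_4E_0$, and $\sum_{i\le i^*}D/E_i\le6\eta^7$.

We construct sets $I=I_0\supseteq I_1\supseteq\cdots$ such that, at the start of round $i$,
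\begin{equation}\label{eq:round}
\|b_t-\bar\mu_t\|^2\le E_i\qquad\text{for all }t\in I_i .
\end{equation}
For $i=0$ this holds because $\|g_t\|+\|\delta_t\|\le\sqrt{E_0}/2+\sqrt D\le\sqrt{E_0}$. In round $i\le i^*$, write $E=E_i$ and $J=I_i\cap H$.

\emph{Case 1: $|J|\ge64\eta^{-2}(D/E)|I|$.} Lemma~\ref{lem:branch} gives a recursive call on a set $G'$ with
\[
|J\cap G'|\ge\frac{|J|}{8r}+\frac{|J|\,d}{32r|G|}\,|G'| .
\]
Since $D\ge Kr\rho$ and $d=\eta^2E/(2K)$,
\[
\frac{|J|}{8r}\ge\frac{K}{E_0}|I|\ge A\Big(\frac{E_0}K\Big)^{\ell-1},\qquad
\frac{|J|\,d}{32r|G|}\ge\frac{D}{Kr}\cdot\frac{|I|}{|G|}\ge\rho^{1-\ell}.
\]
Thus $J\cap G'$ satisfies \eqref{eq:inv} for the call $\textsc{Search}(G',\ell-1)$, and the induction hypothesis finishes the proof.

\emph{Case 2: $|J|<64\eta^{-2}(D/E)|I|$.} By \eqref{eq:round} and Lemma~\ref{lem:balance},
\begin{equation}\label{eq:near}
\dim U\le d,\qquad \dist(\bar\mu_t,U)\le3\sqrt E\quad\text{for }t\in I_i\setminus H .
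\end{equation}
If $i<i^*$, we define $I_{i+1}$ as follows. Here $E\ge\eta^{-7}D$, so $d\ge q$, and $\|\delta_t\|\le\eta\sqrt E$ on $I$. By Lemma~\ref{lem:forms}, the form $\widehat F((I-P_U)\,\cdot)$ lies in $\cF_\ell(q)$, and $\|P_{U+V}\cdot\|^2$ lies in $\cF_1(\lfloor2d\rfloor)$. By Lemma~\ref{lem:noise}, all but $2A_0(E_0/K)^\ell$ inliers therefore satisfy
\[
\widehat F(g_t-P_Ug_t)\le(Kq)^\ell,\qquad \|P_{U+V}g_t\|^2\le2Kd=\eta^2E .
\]
Apply Lemma~\ref{lem:refine} to the members of $I_i\setminus H$ that satisfy both inequalities. After we discard at most
\[
(\eta^{-6}Kq/E)^\ell|G|\le(\eta^{-6}D/E)^\ell|I|\le\eta^{-6}(D/E)|I|
\]
of them, the remaining set $I_{i+1}$ satisfies \eqref{eq:round} in the next round.

Suppose Case 2 occurs in every round $i\le i^*$. The total number of tasks discarded, including $I_{i^*}\cap H$ in the last round, is at most
\[
(64\eta^{-2}+\eta^{-6})\cdot6\eta^7|I|+2i^*A_0(E_0/K)^\ell\le12\eta|I|+|I|/4<|I| .
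\]
Hence some $t\in I_{i^*}\setminus H$ remains. By \eqref{eq:near}, the subspace $U$ of round $i^*$ has
\[
\dist(\mu_t,U)\le3\sqrt{E_{i^*}}+\sqrt D\le4\sqrt{\eta^{-7}D},\qquad \dim U\le d\le\eta^{-7}D . \qedhere
\]
\end{proof}

\emph{Part (i).} For $j\in(0,T]$ define
\[
K^*=\max\{K_0,\,E_0(A/j)^{1/m}\},\qquad \rho=(T/j)^{1/m},\qquad D(j)=K^*q\rho\asymp\Delta_m(j),
\]
and
\[
I(j)=\Big\{t\in S:\ \|\delta_t\|^2\le D(j),\ \ \min_{U\in\cL_0}\cost_t(U)>34\eta^{-7}D(j)\Big\}.
\]
We claim that $|I(j)|\le j$. If $2D(j)>\eta^7E_0$, then $I(j)$ is empty because $\cost_t(\R^p)=p$. Otherwise $E_0/T\le K^*\le E_0$ and $q\le D(j)/K^*\le T$. The algorithm then runs $\textsc{Search}([T],m)$ with this $q$ and with some $K\in\cK\cap[K^*,2K^*]$, and $D=Kq\rho$ lies in $[D(j),2D(j)]$. We have $j=\rho^{-m}T$ and $j\ge A(E_0/K)^m$. So if $|I(j)|>j$, then $I(j)$ satisfies \eqref{eq:inv}, and Lemma~\ref{lem:rec} contradicts the definition of $I(j)$. This proves the claim.

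Now fix $j$ and discard $\bigcup_{i\ge1}I(2^{-i}j)$, which has at most $j$ elements. Note that $D(j)\le D(j/2)\le4D(j)$, and that $D(j)\to\infty$ as $j\to0$. For a remaining task $t$, let $i\ge1$ be the least index with $\|\delta_t\|^2\le D(2^{-i}j)$. Then
\[
\min_{U\in\cL_0}\cost_t(U)\le34\eta^{-7}D(2^{-i}j)\le136\eta^{-7}\max\{D(j),\|\delta_t\|^2\}.
\]
Multiplying by $\omega^2\asymp1/n$ and using $\omega\|\delta_t\|\le h\ze t$ gives (i).

\emph{Part (ii).} Apply (i) with $j=j_0$, and let $S_0$ be the set of non-exceptional inliers. Put $v_s=P_V\bs s$. By Assumption~\ref{a:div},
\[
\sum_{s\in S_0}v_sv_s^\top\succeq(|S|\smin^2-j_0\zeta_{\max}^2)P_V=\tfrac12|S|\smin^2P_V .
\]
So every $v\in V$ can be written as $\sum_{s\in S_0}c_sv_s$ with $\|c\|_1\le\sqrt{|S|}\,\|c\|\le\sqrt2\|v\|/\smin$. Minimizing $\|c\|_1$ over such representations is a linear program with $r$ independent equality constraints. It has an optimal solution with at most $r$ nonzero entries. For that solution put $U=\sum_{s:c_s\ne0}U_s$, which lies in $\cL$. Then $\dim U\lesssim r_0\bar\Delta$, and
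\[
\dist(v,U)\le\|c\|_1\max_{s\in S_0}\dist(v_s,U_s)\lesssim\frac{\|v\|}{\smin}\sqrt{\frac{\bar\Delta}n}.
\]
This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:main}}

Given the designs, the list $\cL$ is independent of the noise in the second halves of the inlier tasks. Apply Lemma~\ref{lem:select} to each inlier with $x=r+2\log T+\log4$, and use $\log|\cL|\lesssim\log T$. With probability at least $1-\pi_0/4$,
\begin{equation}\label{eq:oracle}
\|\hb t-\bs t\|^2\lesssim\min_{U\in\cL}\Big\{\dist(\bs t,U)^2+\frac{\dim U}{n}\Big\}+\frac{r+\log T}{n}\qquad\text{for all }t\in S .
\end{equation}
Parts (i) and (ii) follow from \eqref{eq:oracle} and Proposition~\ref{prop:cover}. For (ii), take $v=P_V\bs t$ and use $h\ze t\le\sqrt{\bar\Delta/n}$.

For (iii), the choice $U=\R^p$ gives the bound $\sqrt{(p+\log T)/n}$. This also settles the case $\log T>p$. Otherwise we follow the argument of \citet{hfy}. The matrix $[g_t]_{t\in S}$ has independent $1$-sub-Gaussian columns. By the standard net bound, its operator norm is at most $C\sqrt{p+|S|}$ with probability at least $1-\pi_0/4$. Then $\|\widehat B_S-P_VB_S^*\|_\op\lesssim\sqrt T\tau$, so $\widehat B$ is within $O(\sqrt T\tau)$ of a matrix of rank at most $r+r_{\rm out}\le r+T\varepsilon$.

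Let $U\in\cL_0$ be the span of the first $k^\star$ left singular vectors of $\widehat B$. Then $\|(I-P_U)\widehat B\|_\op\lesssim\sqrt T\tau$, and hence $\|(I-P_U)P_VB_S^*\|_\op\lesssim\sqrt T\tau$. By Assumption~\ref{a:div}, $P_V\bs t=P_VB_S^*c$ for some $c$ with $\|c\|\le\ze t/(\sqrt{|S|}\smin)$. Therefore
\[
\dist(\bs t,U)\lesssim h\ze t+\frac{\ze t\,\tau}{\smin\sqrt{1-\varepsilon}},
\]
and \eqref{eq:oracle} gives (iii). The failure probabilities of the design event, Lemma~\ref{lem:noise}, \eqref{eq:oracle} and the operator norm bound sum to at most $\pi_0$.

Finally, comparing $\widehat U_t$ with $\R^p$ in Step~3 gives $\|\hb t-\hb t_2\|^2\le8\omega^2p$ for every $t\in[T]$. The last claim follows from the design bound and \eqref{eq:hkz}, applied to the second half of each task that follows a linear model. \qed

\subsection{Proof of Corollary \ref{cor}}

We have $\Delta_m(|S|)\le2\alpha^{-1/m}(r+\log T)$, and $\Delta_m(j)\le(|S|/j)^{2/m}\Delta_m(|S|)$ for $j\le|S|$. Parts (i) and (iii) follow from Theorem~\ref{thm:main} with $j=|S|/100$ and $j_0\asymp|S|$, respectively.

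For (ii), order the numbers $\|\hb t-\bs t\|^2-C(h\ze t)^2$, $t\in S$, decreasingly. By Theorem~\ref{thm:main}(i) with $j=i/2$, the $i$-th of them is at most $C\Delta_m(i/2)/n$. Sum over $i$, and use $\sum_{i\le|S|}(|S|/i)^{2/m}\le3|S|$ for $m\ge3$. \qed

\subsection{Proof of Proposition \ref{prop:tl}}

The target data are independent of $\cL$. The design bound and Lemma~\ref{lem:select} therefore give \eqref{eq:oracle} for the target, with $n_0$ in place of $n$, with probability at least $1-\pi_0/2$. Take $U=\R^p$, or take the subspace that Proposition~\ref{prop:cover}(ii) provides for $v=P_V\bs0$. Since $r+\log T\le\bar\Delta$, the two choices give the two bounds. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Let $\phi_a$ be the density of $N(a,1)$. Set $a=c_1\alpha^{-1/(2m)}$ for a small constant $c_1\in(0,1]$, and take $\alpha_0$ small enough that $a\ge1$ and $e^{-a^2/8}\le\alpha/4$. Let $\varphi$ be the even polynomial of degree at most $2m$ with
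\[
\int_{-1}^1x^{2i}\varphi(x)\,dx=2\alpha\int_\R x^{2i}(\phi_a+\phi_{-a})(x)\,dx,\qquad 0\le i\le m .
\]
This linear system has an invertible Gram matrix that depends only on $m$, and its right sides are $O(\alpha a^{2m})=O(c_1^{2m})$. So $|\varphi|\le\phi_0$ on $[-1,1]$ if $c_1$ is small. Hence
\[
\nu=\phi_0-\varphi1_{[-1,1]}+2\alpha(\phi_a+\phi_{-a})
\]
is an even probability density with $\nu\ge2\alpha\phi_a$, and its first $2m+1$ moments are those of $N(0,1)$.

For a unit vector $v$, let $\nu_v$ be the product of $\nu$ along $v$ and the standard Gaussian law on $v^\perp$. Under $\PP_0$, the vectors $z_1,\dots,z_{2T}$ are i.i.d.\ $N(0,I_p)$. Under $\PP_1$, $v$ is uniform on the sphere and the vectors are i.i.d.\ $\nu_v$.

\emph{Part (i).} Let $\mathsf h_i$ be the orthonormal Hermite polynomials, and let $\widehat\nu_i=\int\mathsf h_i\nu$. Then $\widehat\nu_0=1$, and $\widehat\nu_i=0$ if $i$ is odd or $1\le i\le2m+1$. We have $\int\mathsf h_i\phi_a=a^i/\sqrt{i!}$ and $\int|\mathsf h_i|\phi_0\le1$. Therefore
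\[
|\widehat\nu_i|\le1+4\alpha a^i\le5a^{i-2m}\qquad\text{for }i\ge2m+2 .
\]
The function $\mathsf h_i(v^\top z)$ lies in the $i$-th Wiener chaos, and $\E_0[\mathsf h_i(v^\top z)\mathsf h_i(v'^\top z)]=(v^\top v')^i$. Put $x=\sqrt{L/p}$. For independent uniform $v,v'$ and even $i\le L$, we have $\E(v^\top v')^i\le(i/p)^{i/2}\le x^i$. The projection of $d\PP_1/d\PP_0$ onto polynomials of degree at most $L$ therefore has squared norm
\[
\sum_{i_1+\dots+i_{2T}\le L}\Big(\prod_t\widehat\nu_{i_t}^2\Big)\,\E(v^\top v')^{i_1+\dots+i_{2T}}
\le\Big(1+\sum_{i\ge2m+2}\widehat\nu_i^2x^i\Big)^{2T}\le\exp(100\,Ta^4x^{2m+2}).
\]
The last step sums a geometric series with ratio $a^2x\le1/2$. Since $a^4\le\alpha^{-2/m}$, the Cauchy--Schwarz inequality gives (i).

\emph{Part (ii).} For $t\le T$, draw an $n\times p$ standard Gaussian design $X_t$. With probability at least $1-Te^{-n/2}$ we have $\|X_t\|_\op\le3\sqrt n$ for all $t$; otherwise accept $\PP_0$. Generate the responses of task $t$ as $X_tz_t/\sqrt n$ plus independent $N(0,9I-X_tX_t^\top/n)$ noise.

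Under $\PP_1$, each $z_t$ comes from the component $N(av,I)$ with probability $2\alpha$. Such a task follows the linear model with coefficient $av/\sqrt n$ and $N(0,9)$ noise. Call these tasks inliers. There are at least $\alpha T$ of them, except with probability $e^{-\alpha T/4}$.

Run the algorithm, and let $\widehat v_t$ be the direction of $\hb t$ (arbitrary if $\hb t=0$). Take $c=c_1^2/4$. If the algorithm succeeds, some $t$ has $\|\sqrt n\,\hb t-av\|\le a/2$, and hence $\widehat v_t^\top v\ge1/2$. Reject $\PP_0$ if, for some $t$, at least $\alpha T/2$ of the vectors $z_{T+1},\dots,z_{2T}$ satisfy $\widehat v_t^\top z\ge a/2$.

Under $\PP_0$ each such inequality has probability at most $e^{-a^2/8}\le\alpha/4$. Under $\PP_1$, for the successful $t$, it has probability at least $\alpha$. Chernoff bounds give error probabilities $Te^{-\alpha T/12}$ and $e^{-\alpha T/8}$ for this last stage. Adding the failure probabilities proves (ii). \qed

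\section{Supplementary Lemmas}\label{app:lemmas}

We use three published facts. Let $g$ be $1$-sub-Gaussian, let $\gamma\sim N(0,I)$, and let $x>0$. First, by \citet{hkz}, every fixed subspace $W$ satisfies
\begin{equation}\label{eq:hkz}
\PP\big(\|P_Wg\|^2>2\dim W+3x\big)\le e^{-x}.
\end{equation}
Second, if $N$ is a fixed seminorm with $N\le\|\cdot\|$, then
\begin{equation}\label{eq:tal}
\PP\big(N(g)>C(\E N(\gamma)+x)\big)\le2e^{-x^2}.
\end{equation}
This is the tail form of Talagrand's comparison inequality \citep[Sections~8.5--8.6]{vershynin}, applied to the subset of the unit ball whose support function is $N$. Third, the relative entropy $\tr M(\log M-\log M')$ is jointly convex in the positive semidefinite matrices $M,M'$ \citep{lindblad}.

\begin{lemma}\label{lem:forms}
Let $\ell\le m$ and $q\ge1$.
\begin{enumerate}[(i)]
\item $\cF_\ell(q)$ is convex, is closed under composition with orthogonal projectors, and contains $F_W(y)=\|P_Wy\|^{2\ell}$ whenever $\dim W\le q$.
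\item Every $F\in\cF_\ell(q)$ is nonnegative and convex.
\item There are $c,K_1>0$ such that $\PP(F(g)\ge(Kq)^\ell/4)\le2e^{-cKq}$ for every fixed $F\in\cF_\ell(q)$, every $K\ge K_1$ and every $1$-sub-Gaussian $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M=\Sym(Q)$ is the unique fully symmetric tensor that represents $F$.

(i) The constraints are convex. Composition with a projector $P$ conjugates both $Q$ and $M$ by $P^{\otimes\ell}$, which preserves the constraints. For $F_W$ take $Q=P_W^{\otimes\ell}$. By uniqueness, $M=\E[v^{\otimes\ell}(v^{\otimes\ell})^\top]/(2\ell-1)!!$ with $v\sim N(0,P_W)$. This is positive semidefinite, and its trace is
\[
\prod_{i=0}^{\ell-1}\frac{\dim W+2i}{1+2i}\le q^\ell .
\]

(ii) We have $0\le F(y)\le\|y\|^{2\ell}$ because $0\preceq Q\preceq I$. By full symmetry, the second derivative of $F$ at $y$ in direction $u$ is
\[
2\ell(2\ell-1)\,(y^{\otimes(\ell-1)}\otimes u)^\top M\,(y^{\otimes(\ell-1)}\otimes u)\ge0 .
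\]

(iii) The function $N=F^{1/(2\ell)}$ is the gauge of the symmetric convex set $\{F\le1\}$. So it is a seminorm, and $N\le\|\cdot\|$. Wick's formula gives $\E F(\gamma)=(2\ell-1)!!\tr M$, and hence $\E N(\gamma)\le\sqrt{2\ell q}$. The event in question implies $N(g)\ge\sqrt{Kq}/2$. Apply \eqref{eq:tal} with $x$ a small multiple of $\sqrt{Kq}$.
\end{proof}

The next lemma is uniform over the class. It therefore applies to forms chosen after seeing all the data, including the outliers.

\begin{lemma}\label{lem:noise}
Suppose $\log T\le p$, and let $A_0=18m\log(ep)$. There is a constant $K_0\ge1$ such that the following hold with probability at least $1-\pi_0/4$. First, $\max_{t\in S}\|g_t\|^2\le E_0/4$. Second, for all $\ell\in[m]$, all integers $q\ge r+\log T$, all $K\in\cK$ with $K\ge K_0$, and all $F\in\cF_\ell(q)$,
\[
\big|\{t\in S:F(g_t)>(Kq)^\ell\}\big|\le A_0(E_0/K)^\ell .
\]
\end{lemma}

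\begin{proof}
By \eqref{eq:hkz} with $x=r+2\log T+\log8\le6p$, the first claim fails with probability at most $\pi_0/8$.

Fix $\ell,q,K$. Let $\mathcal M$ be the set of matrices $\Sym(Q)/q^\ell$ with $Q$ as in Definition~\ref{def:F}. It is compact and convex, and its members are positive semidefinite with trace at most one. On $\mathcal M$ the function $\Phi(M)=\tr M\log M$ is continuous and strictly convex, with values in $[-\ell\log(ep),0]$.

Put $a_t=g_t^{\otimes\ell}$. For $J\subseteq S$, let $M_J$ minimize $\Phi$ over
\[
\{M\in\mathcal M:\ a_t^\top Ma_t\ge K^\ell\text{ for all }t\in J\},
\]
with $M_J=0$ if this set is empty. Let $s=\lceil8\ell\log(ep)(E_0/K)^\ell\rceil$.

\emph{A union bound over small sets.} For a fixed $J$, the matrix $M_J$ depends only on $(g_t)_{t\in J}$. Given these vectors, the events
\begin{equation}\label{eq:events}
a_t^\top M_Ja_t\ge K^\ell/4,\qquad t\in S\setminus J,
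\end{equation}
are independent. By Lemma~\ref{lem:forms}(iii), each has probability at most $\pi=2e^{-cKq}$. For $K_0$ large we have $2T^2\pi\le1$. The probability that more than $s$ of these events occur for some $J$ with $|J|\le s$ is then at most
\[
(2T)^s(T\pi)^{s+1}\le2T^2\pi .
\]
The sum of these bounds over $\ell$, $q$ and $K$ is at most $\pi_0/8$ if $K_0$ is large enough. Assume from now on that none of these failures occurs and that the first claim holds.

\emph{Compression.} Take any $F\in\cF_\ell(q)$, and let $B=\{t\in S:F(g_t)>(Kq)^\ell\}$. Start from $J=\emptyset$. While some $t\in B$ has $a_t^\top M_Ja_t<K^\ell/4$, add that $t$ to $J$. The matrix in $\mathcal M$ that corresponds to $F$ is feasible at every step.

Consider one step, with $M=M_J$, $M'=M_{J\cup\{t\}}$ and $M''=(M+M')/2$. The midpoint is feasible for $J$, so $\Phi(M'')\ge\Phi(M)$. Hence
\begin{equation}\label{eq:mid}
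\Phi(M')-\Phi(M)\ge\Phi(M')+\Phi(M)-2\Phi(M'').
\end{equation}
Work in an orthonormal basis whose first vector is $a_t/\|a_t\|$, and let $f(x)=x\log x$. The function $M\mapsto\Phi(M)-\sum_if(M_{ii})$ is the relative entropy between $M$ and its diagonal, so it is convex. Since $f$ is convex, $\Phi(M)-f(M_{11})$ is convex too.

Put $x=M_{11}$ and $x'=M'_{11}$. Then $x<x'/4$ and $x'\ge K^\ell/\|a_t\|^2\ge(K/E_0)^\ell$. Because $f''\ge1/x'$ on $(0,x']$, the right side of \eqref{eq:mid} is at least
\[
f(x)+f(x')-2f\Big(\frac{x+x'}2\Big)\ge\frac{(x'-x)^2}{4x'}\ge\frac18\Big(\frac K{E_0}\Big)^\ell .
\]
In view of the range of $\Phi$, the process stops with $|J|\le s$. At that point every $t\in B\setminus J$ satisfies \eqref{eq:events}. Therefore $|B|\le2s\le A_0(E_0/K)^\ell$.
\end{proof}

The next three lemmas concern one round of \textsc{Search} and are deterministic.

\begin{lemma}\label{lem:balance}
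After step (a), $\dim U\le d$, and $\dist(b_t,U)\le2\sqrt E$ for $t\in G\setminus H$. Moreover,
\[
\sum_{t\in H}u_tu_t^\top\preceq\frac{4|G|}{d}I,
\]
and every $t\in H$ with $\dist(b_t,V)^2\le E$ satisfies $\|P_{V'}u_t\|^2\ge1/2$, where $V'=\Gamma^{-1/2}V$.
\end{lemma}

\begin{proof}
At termination,
\[
\tr(I-\lambda\Gamma^{-1})=\sum_{t\in G}w_tb_t^\top\Gamma^{-1}b_t\le\kappa|G|=d/2 .
\]
Every eigenvalue of $\Gamma$ contributes a nonnegative amount to this trace, and those above $2\lambda$ contribute more than $1/2$. So $\dim U\le d$. If $w_t=1$, then $\dist(b_t,U)^2\le2\lambda\,b_t^\top\Gamma^{-1}b_t\le2\lambda\kappa=4E$.

The matrix $\Gamma$ only decreases during step (a). Looking at the last time $w_t$ was halved, we see that every $t\in H$ ends with $w_t\|\Gamma^{-1/2}b_t\|^2>\kappa/2$. Hence
\[
\sum_{t\in H}u_tu_t^\top\preceq\frac2\kappa\sum_{t\in H}w_t\Gamma^{-1/2}b_tb_t^\top\Gamma^{-1/2}\preceq\frac2\kappa I=\frac{4|G|}dI .
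\]
Also $\|\Gamma^{-1/2}b_t\|^2>\kappa$ for $t\in H$, since $w_t\le1/2$. If $\dist(b_t,V)^2\le E$, then $\Gamma\succeq\lambda I$ gives $\dist(u_t,V')^2\le E/(\lambda\kappa)=1/2$.
\end{proof}

\begin{lemma}\label{lem:branch}
Let $J\subseteq H$ be nonempty, with $\dist(b_t,V)^2\le E$ for all $t\in J$. Then one of the sets $G'$ passed to \textsc{Search} in step (b) satisfies
\[
|J\cap G'|\ge\frac{|J|}{8r}+\frac{|J|\,d}{32r|G|}\,|G'| .
\]
\end{lemma}

\begin{proof}
Let $Y=\sum_{t\in J}u_tu_t^\top$. By Lemma~\ref{lem:balance} and $\dim V'=r$,
\[
\sum_{s,t\in J}(u_s^\top u_t)^2=\|Y\|_{\rm F}^2\ge\frac{(\tr P_{V'}Y)^2}{r}\ge\frac{|J|^2}{4r}.
\]
So some $s\in J$ has $\sum_{t\in J}(u_s^\top u_t)^2\ge|J|/(4r)$. The same lemma gives $\sum_{t\in H}(u_s^\top u_t)^2\le4|G|/d$.

For $x\in(0,1]$, let $G_x=\{t\in H:(u_s^\top u_t)^2\ge x\}$. Each $G_x$ contains $s$ and is one of the sets used in step (b). With $a=|J|d/(32r|G|)$,
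\[
\int_0^1\big(|J\cap G_x|-a|G_x|\big)\,dx\ge\frac{|J|}{4r}-\frac{4a|G|}{d}=\frac{|J|}{8r}.
\]
The integrand is therefore at least $|J|/(8r)$ for some $x$.
\end{proof}

\begin{lemma}\label{lem:refine}
Suppose $q\ge r$ and $E\ge\eta^{-6}Kq$. Write $R=I-P_U$ and $\sigma=\eta\sqrt E$. Let $J\subseteq G\cap S$ be a set of tasks with
\[
\|R\bar\mu_t\|\le3\sqrt E,\qquad \|\delta_t\|\le\sigma,\qquad \|P_{U+V}g_t\|\le\sigma,\qquad \widehat F(Rg_t)\le(Kq)^\ell .
\]
After step (c), all but at most $(\eta^{-6}Kq/E)^\ell|G|$ members of $J$ satisfy $\|b_t-\bar\mu_t\|^2\le E/4$.
\end{lemma}

\begin{proof}
Let $W=RV$. Then $\dim W\le q$, $W\subseteq U+V$ and $W\perp U$. Put
\[
\pi=10\eta^{-2}(Kq/\sigma^2)^\ell\le1,\qquad F'=(1-\pi)\widehat F+\pi F_W\in\cF_\ell(q).
\]
For $t\in G$, let $\Xi_t=(\psi_t(F')\wedge10E)-(\psi_t(\widehat F)\wedge10E)$ be the gain from replacing $\widehat F$ by $F'$.

\emph{Few tasks gain much.} Since $F'\ge(1-\pi)\widehat F$ pointwise, $\psi_t(F')\ge(1-\pi)\psi_t(\widehat F)$. Hence $\Xi_t\ge-10\pi E$ for all $t\in G$. By the choice of $\widehat F$, and because $K/E\ge1/T$, we have $\sum_{t\in G}\Xi_t\le ET^{-m}\le\pi E|G|$. So the number of $t\in G$ with $\Xi_t>\eta E$ is at most
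\[
11\pi|G|/\eta\le(\eta^{-6}Kq/E)^\ell|G| .
\]

\emph{A task in $J$ that gains little is well estimated.} Let $t\in J$ and $\nu_t=R\mu_t$, so that $\|\nu_t\|\le(3+\eta)\sqrt E$. The objective that defines $\psi_t(\widehat F)$ is $\|\xi\|^2$ plus a convex function. Comparing its minimizer $\xi_t$ with $\nu_t$ gives
\begin{equation}\label{eq:up}
\psi_t(\widehat F)+\|\xi_t-\nu_t\|^2\le\|\nu_t\|^2+\frac{\sigma^2}{(Kq)^\ell}\widehat F(Rg_t)\le\|\nu_t\|^2+\sigma^2 .
\end{equation}

Next, $P_WRz_t=R\bar\mu_t+P_W\delta_t+P_Wg_t$, so $\|P_WRz_t\|\ge\|\nu_t\|-3\sigma$. Take any $\xi$. If $\|P_W(Rz_t-\xi)\|\ge\sigma$, the penalty term in $\psi_t(F')$ is at least $\sigma^2(Kq)^{-\ell}\pi\sigma^{2\ell}=10E$. Otherwise $\|\xi\|\ge\|\nu_t\|-4\sigma$, and so $\|\xi\|^2\ge\|\nu_t\|^2-8\sigma\|\nu_t\|$. As $\|\nu_t\|^2\le10E$, in both cases
\begin{equation}\label{eq:low}
\psi_t(F')\wedge10E\ge\|\nu_t\|^2-8\sigma\|\nu_t\| .
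\end{equation}

Combining \eqref{eq:up} and \eqref{eq:low},
\[
\|\xi_t-\nu_t\|^2\le\Xi_t+8\sigma\|\nu_t\|+\sigma^2\le\Xi_t+25\eta E .
\]
The updated estimate satisfies $b_t-\bar\mu_t=P_Ug_t+\delta_t+(\xi_t-\nu_t)$. So if $\Xi_t\le\eta E$, then
\[
\|b_t-\bar\mu_t\|\le(2\eta+\sqrt{26\eta})\sqrt E\le\sqrt E/4 .
\]
The required bound $\sqrt E/2$ thus holds even if $\xi_t$ is computed with error $\sqrt E/4$.
\end{proof}

The last lemma is a standard oracle inequality in the style of \citet{bm}.

\begin{lemma}\label{lem:select}
Let $z=\mu+g$ with $g$ $1$-sub-Gaussian, and let $\cL$ be a fixed finite list of subspaces. Let $\widehat U$ minimize $\dist(z,U)^2+8\dim U$ over $\cL$. With probability at least $1-e^{-x}$,
\[
\|P_{\widehat U}z-\mu\|^2\le16\min_{U\in\cL}\{\dist(\mu,U)^2+\dim U\}+24(\log|\cL|+x+1).
\]
\end{lemma}

\begin{proof}
Let $U$ attain the minimum on the right. Put $a=P_U\mu$ and $\widehat\mu=P_{\widehat U}z$. Then $\|z-\widehat\mu\|^2+8\dim\widehat U\le\|z-a\|^2+8\dim U$, which rearranges to
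\[
\|\widehat\mu-\mu\|^2\le\|a-\mu\|^2+2g^\top(\widehat\mu-a)+8(\dim U-\dim\widehat U).
\]
The vector $\widehat\mu-a$ lies in $W=\widehat U+\operatorname{span}(a)$, so
\[
2g^\top(\widehat\mu-a)\le4\|P_Wg\|^2+\tfrac12\|\widehat\mu-\mu\|^2+\tfrac12\|a-\mu\|^2 .
\]
By \eqref{eq:hkz} and a union bound over $\cL$, we have $\|P_Wg\|^2\le2(\dim\widehat U+1)+3(\log|\cL|+x)$ with probability at least $1-e^{-x}$. Substituting this cancels $\dim\widehat U$ and gives the claim.
\end{proof}

\end{document}
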